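# A comparison proof of the error estimate for variational discretization with control constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hinze's variational discretization of a linear quadratic control problem approximates the control-to-state operator and keeps the admissible set. His main theorem states that the discrete control exists, is unique and has error $\mathcal O(h^2)$. It assumes a positive regularization parameter, a nonempty closed convex admissible set in a Hilbert space, and second order consistency of the discrete operators. A self-contained proof based on the binomial formula is given. The error bound follows from a single comparison of discrete cost values and, unlike the customary argument, uses no optimality condition for the discrete control. It therefore holds for every admissible control whose discrete cost does not exceed that of the exact solution.

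**Key words.** Variational discretization, error estimates, control constraints

**AMS subject classification.** 49M25, 49N10, 65J10, 65K10.

## 1 Introduction

The subject of this note is the control problem

$$\min_{(y,u)\in Y\times U} J(y,u):=\frac12\|y-z\|_Z^2+\frac\alpha2\|u\|_U^2\quad\text{s.t. } y=Su,\ u\in U_{\rm ad}. \tag{1}$$

Throughout, $U$ and $Z$ are real Hilbert spaces, the state space $Y$ is continuously embedded in $Z$, and $S:U\to Y$ is linear and bounded. Further $z\in Z$, $\alpha>0$, and $U_{\rm ad}\subseteq U$ is nonempty, closed and convex. Operators into $Y$ are regarded as operators into $Z$, and adjoints are formed accordingly. Elimination of the state leads to

$$\min_{u\in U_{\rm ad}}\hat J(u):=J(Su,u). \tag{2}$$

**Example 1.1.** The model case is distributed control of an elliptic Dirichlet problem under pointwise bounds, with $U=Z=L^2(\Omega)$ and $Y=H^1_0(\Omega)$. It is treated in Section 3.

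The following classical fact is proved in Section 2, together with its discrete counterpart.

**Theorem 1.2.** Problem (2) has exactly one solution $u^*$. With $\hat J'(u)=\alpha u+S^*(Su-z)$, it is the only element of $U_{\rm ad}$ such that

$$(\hat J'(u^*),v-u^*)_U\ge0\quad\forall\,v\in U_{\rm ad}. \tag{3}$$

Hinze [7] replaces $S$ by a bounded linear approximation $S_h$ and minimizes $\hat J_h(u):=J(S_hu,u)$ over the same set $U_{\rm ad}$. His main theorem, Theorem 2.5 in the preprint version of [7], is reproved here in the following form.

**Main result:** The functional $\hat J_h$ has exactly one minimizer $u_h^*$ in $U_{\rm ad}$, which is also the only solution of the discrete variational inequality. If $S_h$ satisfies Hinze's consistency condition (Assumption 2.2) with constant $C$, then

$$\|u^*-u_h^*\|_U\le\frac{2C}{\alpha}h^2\{\|u^*\|_U+\|z\|_Z\}.$$

The same bound holds with $u_h^*$ replaced by any $v\in U_{\rm ad}$ such that $\hat J_h(v)\le\hat J_h(u^*)$.

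The proof in [7] tests the continuous and the discrete variational inequality with each other's solution and adds the results. This has remained the standard argument, see Hinze/Pinnau/Ulbrich/Ulbrich [8, Chapter 3] and, recently, Bozorgnia et al. [3, Theorem 7.1]. Gaspoz/Kreuzer/Veeser/Wollner [5] obtain quasi-best approximation results from a longer analysis of the optimality system. The shortest version known to the present writer is the one used, for example, by Behringer/Meidner/Vexler [1, Theorem 6.5]. With $e=u_h^*-u^*$ it reads

$$\alpha\|e\|_U^2\le(\hat J_h'(u_h^*)-\hat J_h'(u^*),e)_U\le(\hat J'(u^*)-\hat J_h'(u^*),e)_U. \tag{4}$$

This chain needs the strong monotonicity of $\hat J_h'$ and both variational inequalities.

The estimate given below needs only the binomial formula, inequality (3), and the fact that $u^*$ competes in the discrete minimization problem, so that $\hat J_h(u_h^*)\le\hat J_h(u^*)$. No derivative is evaluated at $u_h^*$. The discrete variational inequality appears only in the existence and uniqueness assertion, which is a statement about that inequality.

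The gain is modest. Once its ingredients are granted, (4) is a single line, and the present estimate is not shorter. It is simpler in that it dispenses with one of the two optimality conditions, and for this reason it applies to more controls. The underlying device is also not new. Comparing objective values to locate perturbed minimizers is familiar from perturbation theory, see Bonnans/Shapiro [2, Chapter 4]. Essentially the same computation gives the stability of regularized risk minimizers in Steinwart/Christmann [10, Chapter 5]. The existence argument is the classical one for quadratic functionals, compare Lions [9, Chapter I]. No result from these sources is used in the proof.

Section 2 contains the complete proof. Section 3 verifies the consistency condition for an elliptic equation, and Section 4 treats inexact discrete solutions.

## 2 The comparison argument

Let $S_h:U\to Y$ be linear and bounded, and put $\hat J_h'(u)=\alpha u+S_h^*(S_hu-z)$. In applications $S_h$ has finite dimensional range, but this is not needed. The next definition and assumption are those of [7].

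**Definition 2.1.** A *discrete optimal control* is an element $u_h^*\in U_{\rm ad}$ with

$$(\hat J_h'(u_h^*),v-u_h^*)_U\ge0\quad\forall\,v\in U_{\rm ad}. \tag{5}$$

**Assumption 2.2.** For the given $z$, the solution $u^*$ of (2), and a constant $C$ independent of $h$,

- $\|(S^*-S_h^*)z\|_U\le Ch^2\|z\|_Z$,
- $\|(S^*S-S_h^*S_h)u^*\|_U\le Ch^2\|u^*\|_U$.

Consistency enters only through the vector

$$r_h:=\hat J_h'(u^*)-\hat J'(u^*)=(S_h^*S_h-S^*S)u^*+(S^*-S_h^*)z. \tag{6}$$

**Theorem 2.3.** For every $h>0$ there is exactly one discrete optimal control $u_h^*$, and it is the only minimizer of $\hat J_h$ in $U_{\rm ad}$. Every $v\in U_{\rm ad}$ with $\hat J_h(v)\le\hat J_h(u^*)$, and in particular $v=u_h^*$, satisfies

$$\|v-u^*\|_U\le\frac2\alpha\|r_h\|_U. \tag{7}$$

If Assumption 2.2 holds, then

$$\|v-u^*\|_U\le\frac{2C}\alpha h^2\{\|u^*\|_U+\|z\|_Z\}. \tag{8}$$

**Proof of Theorems 1.2 and 2.3:** Let $(F,T)$ stand for either $(\hat J,S)$ or $(\hat J_h,S_h)$. Expanding the squares gives, for all $u,e\in U$,

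$$F(u+e)=F(u)+(F'(u),e)_U+q(e),\qquad q(e):=\tfrac12\|Te\|_Z^2+\tfrac\alpha2\|e\|_U^2\ge\tfrac\alpha2\|e\|_U^2. \tag{9}$$

*Existence.* Let $m:=\inf_{U_{\rm ad}}F\ge0$ and $v,w\in U_{\rm ad}$. Apply (9) at the admissible point $\frac12(v+w)$ with $e=\pm\frac12(v-w)$ and add. This gives

$$F(v)+F(w)\ge2m+\tfrac\alpha4\|v-w\|_U^2 .$$

So a minimizing sequence is a Cauchy sequence. Its limit $u$ lies in $U_{\rm ad}$ and minimizes $F$ by continuity. For $v\in U_{\rm ad}$ and $0<t\le1$, convexity of $U_{\rm ad}$ and (9) give

$$0\le t^{-1}\{F(u+t(v-u))-F(u)\}=(F'(u),v-u)_U+t\,q(v-u).$$

Letting $t\to0$ shows that $u$ solves the variational inequality, (3) or (5) respectively.

*Uniqueness.* If $u$ is any solution of that inequality, then (9) gives $F(v)\ge F(u)+\frac\alpha2\|v-u\|_U^2$ for all $v\in U_{\rm ad}$. Hence $u$ is the only minimizer of $F$, and so the inequality has no other solution. In particular, Theorem 1.2 is proved.

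*Error estimate.* Let $v=u^*+e\in U_{\rm ad}$. By (9) and (3),

$$\hat J_h(v)-\hat J_h(u^*)\ \ge\ (\hat J_h'(u^*),e)_U+\tfrac\alpha2\|e\|_U^2\ \ge\ (r_h,e)_U+\tfrac\alpha2\|e\|_U^2. \tag{10}$$

If the left hand side is nonpositive, then $\frac\alpha2\|e\|_U^2\le\|r_h\|_U\|e\|_U$, which gives (7). Finally, (8) follows from (6), (7) and Assumption 2.2. $\square$

**Remark 2.4.** The factor 2 in (7) cannot be lowered for the controls admitted there. Take $U=Y=Z=U_{\rm ad}=\mathbb R$, $S=1$, $S_h=0$ and $z\neq0$. Then $u^*=z/(1+\alpha)$ and $r_h=\alpha u^*$. The control $v=-u^*$ has the same discrete cost as $u^*$ and gives equality in (7).

**Remark 2.5.** For $u_h^*$ itself, the same comparison recovers the constant $1/\alpha$ of (4). Put $e=u_h^*-u^*$ and compare $u_h^*$ with $u^*+te$, where $0\le t<1$. By (9) and (3),

$$0\ge\frac{\hat J_h(u^*+e)-\hat J_h(u^*+te)}{1-t}\ge(r_h,e)_U+\frac{(1+t)\alpha}{2}\|e\|_U^2 .$$

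Letting $t\to1$ gives $\|e\|_U\le\|r_h\|_U/\alpha$. This limit is exactly the step which produces the discrete optimality condition. The proof above shows that it can be omitted, since $t=0$ already yields Hinze's theorem.

## 3 Application to elliptic control problems

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded convex polyhedral domain. Put $U=Z=L^2(\Omega)$, with norm $\|\cdot\|_0$ and inner product $(\cdot,\cdot)_0$, and $Y=H^1_0(\Omega)$. Define

$$a(y,v):=\int_\Omega A\nabla y\cdot\nabla v+c_0\,yv\,dx,$$

where $0\le c_0\in L^\infty(\Omega)$ and $A$ is symmetric, Lipschitz continuous and uniformly positive definite with ellipticity constant $c_e>0$. Let $Y_h\subset Y$ be the continuous piecewise linear functions on a shape regular, quasi-uniform family of triangulations with mesh size $h$. For $f\in L^2(\Omega)$, define $Sf\in Y$ and $S_hf\in Y_h$ by

$$a(Sf,v)=(f,v)_0\quad\forall\,v\in Y,\qquad a(S_hf,v_h)=(f,v_h)_0\quad\forall\,v_h\in Y_h.$$

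The only result quoted is the standard $L^2$ error estimate for the state equation. It follows from $H^2$ regularity on convex domains [6] and the Aubin–Nitsche argument [4].

**Proposition 3.1.** There is a constant $c$, independent of $h$, such that $\|(S-S_h)f\|_0\le ch^2\|f\|_0$ for all $f\in L^2(\Omega)$.

**Theorem 3.2.** In this setting let $U_{\rm ad}\subseteq L^2(\Omega)$ be nonempty, closed and convex. Put $M:=c_P^2/c_e$, where $c_P$ is the Poincaré constant of $\Omega$. Then

$$\|u^*-u_h^*\|_0\le\frac{2c}{\alpha}h^2\{2M\|u^*\|_0+\|z\|_0\}. \tag{11}$$

**Proof:** Since $a$ is symmetric, $S$ and $S_h$ are selfadjoint on $L^2(\Omega)$. Testing each equation with its own solution shows that both have norm at most $M$. By (6),

$$r_h=(S_h-S)Su^*+S_h(S_h-S)u^*+(S-S_h)z .$$

Proposition 3.1 therefore gives $\|r_h\|_0\le ch^2\{2M\|u^*\|_0+\|z\|_0\}$, and (7) yields (11). $\square$

**Remark 3.3.** The proof uses only $Y_h\subset Y$, the properties of $a$, and the estimate of Proposition 3.1. It applies unchanged to curved domains for which that estimate holds.

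## 4 Inexact numerical realization

The control $u_h^*$ is the one defined in [7], so the implementation described there is unaffected. Inequality (10) also gives a bound for iterates which minimize $\hat J_h$ only approximately.

**Corollary 4.1.** Let Assumption 2.2 hold, let $\varepsilon\ge0$, and let $v\in U_{\rm ad}$ satisfy $\hat J_h(v)\le\hat J_h(u_h^*)+\varepsilon$. Then

$$\|v-u^*\|_U\le\frac{2C}\alpha h^2\{\|u^*\|_U+\|z\|_Z\}+\sqrt{\frac{2\varepsilon}\alpha}.$$

**Proof:** Since $\hat J_h(u_h^*)\le\hat J_h(u^*)$, the left hand side of (10) is at most $\varepsilon$. Thus $x:=\|v-u^*\|_U$ satisfies $\frac\alpha2x^2\le\|r_h\|_Ux+\varepsilon$, and so

$$x\le\frac1\alpha\Big(\|r_h\|_U+\sqrt{\|r_h\|_U^2+2\alpha\varepsilon}\Big)\le\frac2\alpha\|r_h\|_U+\sqrt{\frac{2\varepsilon}\alpha}.$$

The claim follows from (6) and Assumption 2.2. $\square$

In particular, second order accuracy is retained when the discrete cost is minimized up to an error $\mathcal O(h^4)$.
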